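# Quickest Flows with Inflow-Dependent Transit Times and No Storage: An FPTAS for Soft Capacities and Hardness for Step Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation algorithms of Hall, Langkau, and Skutella for quickest multicommodity flows with inflow-dependent transit times keep flow in buffers at the nodes. We ask by what factor the optimal time horizon grows if flow may not wait. For constant transit times the worst case is known to be 2. We prove that the factor is exactly 1 if all transit time functions are continuous and unbounded ("soft capacities"). For efficiently computable functions of this kind we give a fully polynomial time approximation scheme (FPTAS) that uses simple paths and no storage, and specifies its flow rates by differential equations. With hard capacities and strictly increasing, piecewise continuous transit times, the worst case is 2. For step functions the factor can grow linearly in the number $k$ of commodities, and the optimal time horizon without storage is NP-hard to approximate within $k^{1-\varepsilon}$.

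**Key Words.** Network flows over time, Transit times, Intermediate storage, Approximation.

## 1. Introduction

In the flows over time of Ford and Fulkerson [7], flow needs time to pass through an arc. A basic modeling decision is whether it may also wait at nodes, which vehicles at a road junction usually cannot do. For a quickest flow problem, let $T^*$ and $T^0$ be the infima of the feasible time horizons with and without storage. The ratio $T^0/T^*$ is the *speed-up through storage*.

*Known results for constant transit times.* A single commodity does not benefit from storage [7]. Fleischer and Skutella [6] extend this to flows with costs, and Chen et al. [5] to generalized flows. For several commodities the speed-up is at most 2 [6], and Groß and Skutella [9] show that this is tight. They also give an approximation scheme for the related maximum multicommodity flow problem without storage [8]. For quickest multicommodity flows on simple paths without storage, Hall, Hippler, and Skutella [10] rule out an FPTAS, unless P = NP.

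*Inflow-dependent transit times.* In the model of Carey and Subrahmanian [4] and Köhler et al. [12], the transit time of a particle is a non-decreasing function of the rate at which flow enters the arc together with it. Hall, Langkau, and Skutella [11] give an FPTAS for quickest multicommodity flows with bounded cost in this model. They solve a relaxation in which an arc runs at several speeds at once. To realize its solution, they keep one buffer per speed at the tail of each arc and open the buffers in turn.

Storage thus has a second task in this model: it converts the rate at which flow leaves one arc into the rate it needs on the next. Even the $(2+\varepsilon)$-approximation in [11] relies on this. For the setting without storage, [11] proves that the exact single commodity problem is NP-hard and notes that the negative result of [10] is inherited. We know of no earlier study of the speed-up in this model.

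*Contribution of this paper.* We show that the value of storage depends on the shape of the transit time functions.

| Transit time functions | Worst-case speed-up | Reference |
|---|---|---|
| continuous and unbounded | 1 | Theorem 3 |
| strictly increasing, finitely many jumps, hard capacities | 2 | Theorem 1 |
| constant, hard capacities | 2 | [6], [9] |
| some linear, the others constant with hard capacities | unbounded | Theorem 2 |
| step functions with at most two values | $\Omega(k)$ and $\Omega(n^{1/5})$ | Theorem 4 |

Here $k$ is the number of commodities and $n$ the number of nodes. The first line covers the usual delay functions of road and communication networks, such as $\alpha+\beta x^4$ and $\alpha+\beta/(u-x)$ with $\beta>0$. For it we obtain an FPTAS without storage, under a mild assumption on the encoding of the functions (Section 5). This is consistent with [10], whose instances have constant transit times and hard capacities.

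The reason is that a congested arc can convert rates by itself. Let $\tau(x)=x$, and let flow enter at rate $1-\gamma\theta$, with $\gamma<1$, during a very short interval starting at $\theta=0$. Its inflow rate and transit time are almost 1. Its outflow rate is almost $1/(1-\gamma)$, which can be any positive number. This relation between inflow and outflow is standard in traffic modeling; see, e.g., [2]. In Section 3 we apply it backwards along whole paths to replace the buffers of [11]. The linear program and the averaging arguments that we combine with it are adapted from [6] and [11]. As in [11], flow may overtake other flow on an arc.

Step functions, on which the algorithms of [11] and [12] are built, lack this effect. In Section 6 we show that for them $T^0$ is NP-hard to approximate within $k^{1-\varepsilon}$ when numbers are encoded in binary. For a single commodity there is no polynomial time approximation scheme (PTAS), unless P = NP. The first reduction starts from graph coloring, as does that of Busch et al. [3] for bufferless routing of indivisible packets. Our difficulty is that flow is divisible, so conflicts must persist when rates are lowered.

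## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes. Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$, a demand $d_i>0$, and costs $c_{e,i}\ge0$ per unit of flow. There is a budget $C$.

Arc $e$ has a set $X_e$ of admissible rates and a non-negative, non-decreasing, left-continuous transit time function $\tau_e$ on $X_e$. Every arc is of one of two kinds.

- It is *capacitated* if $X_e=[0,u_e]$ with $0<u_e<\infty$.
- It is *soft* if $X_e=[0,u_e)$ with $0<u_e\le\infty$, and $\tau_e$ is continuous and unbounded.

An arc is *elastic* if it is soft, or if $\tau_e$ is strictly increasing with finitely many discontinuities. We write
$$U_e(L):=\max\{x\in X_e \mid \tau_e(x)\le L\},$$
with $U_e(L):=0$ if there is no such $x$.

**2.1. Flows over Time.** We use the model of [11]. A flow with time horizon $T$ consists of measurable inflow rates $f_{e,i}\ge0$ that vanish outside $[0,T)$. The total rate $f_e(\theta):=\sum_i f_{e,i}(\theta)$ lies in $X_e$. If it is positive, then $\theta+\tau_e(f_e(\theta))<T$. The amounts of commodity $i$ that have reached and left node $v$ by time $\xi$ are
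$$D^-_{v,i}(\xi):=\sum_{e\in\delta^-(v)}\int_{\theta:\ \theta+\tau_e(f_e(\theta))\le\xi}f_{e,i}(\theta)\,d\theta,\qquad D^+_{v,i}(\xi):=\sum_{e\in\delta^+(v)}\int_0^\xi f_{e,i}(\theta)\,d\theta .$$
We require
$$D^-_{v,i}(\xi)-D^+_{v,i}(\xi)\ge0\qquad\text{for all } v\ne s_i,\ \xi\in[0,T].\tag{1}$$
At $\xi=T$ this difference must be $d_i$ for $v=t_i$ and zero for $v\notin\{s_i,t_i\}$. The cost $\sum_{e,i}c_{e,i}\int f_{e,i}$ must be at most $C$.

The flow is *storage-free* if (1) holds with equality for all $\xi$ and all $v\notin\{s_i,t_i\}$. The infima $T^*\le T^0$ are taken over all flows and all storage-free flows, respectively. We assume $T^*<\infty$.

**2.2. The Fan Graph.** The following is a version of the relaxation in [11]. The *fan graph* with $M$ layers has nodes $v(r)$ for $v\in V$ and $0\le r<M$. For $e=(v,w)$ and $r\le r'$ it has an arc $e(r,r')$ from $v(r)$ to $w(r')$ with the costs of $e$. It also has cost-free holdover arcs from $v(r)$ to $v(r+1)$.

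Let $\Delta>0$ and rates $a_{e,\ell}\in X_e$, $0\le\ell<M$, be given. Delete $e(r,r')$ if $a_{e,r'-r}=0$. The linear program $\mathrm{LP}(\Delta,M,a)$ asks, for each $i$, for a static flow of value $d_i$ from the copies of $s_i$, merged into one node, to $t_i(M-1)$. The total cost must be at most $C$, and
$$\sum_{r'}\sum_i \frac{x_{e(r,r'),i}}{a_{e,r'-r}}\le\Delta\qquad\text{for all } e \text{ and } r.\tag{2}$$

## 3. Packets and Timetables

A *packet* consists of a commodity $i$, a simple $s_i$–$t_i$-path $(e_1,\dots,e_q)$, a mass $\mu>0$, and positive nominal rates $a_j\in X_{e_j}$. Its *occupation time* on $e_j$ is $\mu/a_j$. A *packet system* is a finite family of packets whose masses satisfy the demands at cost at most $C$.

A *timetable* with $M$ layers gives each packet integers $0\le r_0\le\dots\le r_q<M$. The packet enters $e_j$ in layer $r_{j-1}$. The *load* of a pair $(e,r)$ is the total occupation time on $e$ of the packets that enter $e$ in layer $r$.

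**OBSERVATION 1.** *A solution of $\mathrm{LP}(\Delta,M,a)$ yields, in polynomial time, a packet system and a timetable with $M$ layers and loads at most $\Delta$. Each nominal rate $a_j$ equals $a_{e_j,\ell}$ for some $\ell\le r_j-r_{j-1}$.*

To see this, decompose each static flow into paths and cycles, and discard the cycles. Project each path to a walk in $G$ and remove closed subwalks until it is simple. If the remaining arc $e_j$ stems from $e_j(r,r')$, put $r_{j-1}:=r$ and $a_j:=a_{e_j,r'-r}$. For the last arc also put $r_q:=r'$. Layers do not decrease along the path, so $r'\le r_j$. The bound on the loads follows from (2).

**3.1. From Flows to Timetables.**

**LEMMA 1.** *Suppose that there is a flow with time horizon $T$. Let $M$ be a positive integer and $\Delta:=T/M$. Then some packet system has a timetable with $M$ layers and loads at most $\Delta$ in which every packet satisfies*
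$$\tau_{e_j}(a_j)\le(r_j-r_{j-1}+1)\Delta\qquad\text{for all } j.\tag{3}$$

PROOF. Put $a_{e,\ell}:=U_e((\ell+1)\Delta)$. Let $\Theta_{e,r,r'}$ be the set of all $\theta\in[r\Delta,(r+1)\Delta)$ with $\theta+\tau_e(f_e(\theta))\in[r'\Delta,(r'+1)\Delta)$. Define $x_{e(r,r'),i}$ as the integral of $f_{e,i}$ over this set.

On $\Theta_{e,r,r'}$ the transit time is less than $(r'-r+1)\Delta$, so $f_e\le a_{e,r'-r}$ there. For fixed $e$ and $r$ these sets are disjoint subsets of an interval of length $\Delta$. This proves (2).

Letting $\xi$ increase to $(r+1)\Delta$ in (1) shows that the surplus of commodity $i$ at $v\neq s_i$ in layers $0,\dots,r$ is non-negative. For $r<M-1$ we place it on the holdover arc leaving $v(r)$. This gives a solution of $\mathrm{LP}(\Delta,M,a)$, and Observation 1 applies. □

**3.2. From Timetables to Flows without Storage.** We label the particles of a packet by $z\in[0,\mu]$, starting at its rear. If particle $z$ enters an arc at time $\theta(z)$, the inflow rate at that moment is $1/|\theta'(z)|$. The next lemma says that we can prescribe the exit time $\xi(z)$ of every particle without exceeding the nominal occupation time.

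**LEMMA 2.** *Let $\tau$ be continuous and non-decreasing on $[a,b]$, where $a>0$. Let $I$ be a closed interval of length $\mu/a$, and let $\xi:[0,\mu]\to\mathbb R$ be continuous with*
$$\tau(a)\le\xi(z)-\vartheta\le\tau(b)\qquad\text{for all } z\in[0,\mu],\ \vartheta\in I.$$
*Then there is a unique Lipschitz function $\theta:[0,\mu]\to I$ with $\theta(0)=\max I$ such that, for almost all $z$,*
$$\theta'(z)\in[-1/a,-1/b]\qquad\text{and}\qquad\theta(z)+\tau\bigl(1/|\theta'(z)|\bigr)=\xi(z).\tag{4}$$

PROOF. For $\nu\in\mathbb N$ we build a piecewise linear function $\theta_\nu$ with breakpoints $z_l=l\mu/\nu$, starting from $\theta_\nu(0)=\max I$. Given $\theta_\nu(z_l)\in I$, the intermediate value theorem yields $x\in[a,b]$ with $\tau(x)=\xi(z_l)-\theta_\nu(z_l)$. We continue with slope $-1/x$ up to $z_{l+1}$. All slopes lie in $[-1/a,0)$, so $\theta_\nu$ stays in $I$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz function $\theta$.

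Let $\theta$ be differentiable at $z$, and let $\eta>0$. Since $\tau$ is monotone and continuous, the set
$$J_\eta:=\bigl\{y\in[-1/a,-1/b] \ :\ |\theta(z)+\tau(1/|y|)-\xi(z)|\le\eta\bigr\}$$
is a closed interval. On a small neighborhood of $z$, all slopes of $\theta_\nu$ lie in $J_\eta$ for all large $\nu$ in the subsequence. Hence so do the difference quotients of $\theta_\nu$ and of $\theta$ on this neighborhood. Thus $\theta'(z)\in J_\eta$ for every $\eta$, which is (4).

Let $\tilde\theta$ be another solution. At almost every $z$ with $\theta(z)>\tilde\theta(z)$, equation (4) gives $\tau(1/|\theta'(z)|)<\tau(1/|\tilde\theta'(z)|)$, and therefore $\theta'(z)<\tilde\theta'(z)$. The same holds with the roles exchanged. So $(\theta-\tilde\theta)^2$ is non-increasing, and it vanishes at 0. □

**LEMMA 3.** *Consider a packet system and a timetable with $M$ layers and loads at most $\Delta$, in which every packet satisfies*
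$$\tau_{e_j}(a_j)\le(r_j-r_{j-1}-1)\Delta\qquad\text{for all } j.\tag{5}$$

(i) *There is a flow with time horizon $M\Delta$.*

(ii) *There is a storage-free flow with time horizon $M\Delta$ along the paths of the packets if, for every packet and every $j$, some $b_j\in X_{e_j}$ with $b_j\ge a_j$ satisfies*
$$\tau_{e_j}\text{ is continuous on }[a_j,b_j]\quad\text{and}\quad\tau_{e_j}(b_j)\ge(r_j-r_{j-1}+1)\Delta.\tag{6}$$

PROOF. Give each packet that enters $e$ in layer $r$ a *slot*, that is, a subinterval of $[r\Delta,(r+1)\Delta]$ whose length is its occupation time. By the bound on the loads, the slots on each arc can be chosen with disjoint interiors. A packet will enter an arc only in the interior of its slot. Different packets therefore do not affect each other's transit times. Demands and costs will be those of the packet system.

(i) Send the packet into $e_j$ at rate $a_j$ during its slot. By (5) it arrives before time $r_j\Delta$, and it waits for its next slot.

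(ii) Fix a packet and put $\theta_q(z):=(r_q+1)\Delta-\Delta z/\mu$. For $j=q,\dots,1$, suppose that $\theta_j$ is continuous with values in $[r_j\Delta,(r_j+1)\Delta]$. Let $I$ be the slot on $e_j$. For $\vartheta\in I$, the difference $\theta_j(z)-\vartheta$ is within $\Delta$ of $(r_j-r_{j-1})\Delta$. By (5) and (6), Lemma 2 applies to $\tau_{e_j}$ on $[a_j,b_j]$ with $\xi=\theta_j$. Call its solution $\theta_{j-1}$.

The function $\theta_{j-1}$ is decreasing and has a Lipschitz inverse. For every $z\in(0,\mu)$ at which (4) holds, let the packet enter $e_j$ at time $\theta_{j-1}(z)$ at rate $1/|\theta_{j-1}'(z)|\in[a_j,b_j]$. At all other times its rate is zero.

By substitution, the amount that has entered $e_j$ by time $\zeta$ is the measure of $\{z:\theta_{j-1}(z)\le\zeta\}$. By (4), the amount that has left $e_j$ by then is the measure of $\{z:\theta_j(z)\le\zeta\}$. For $j<q$ this is exactly the amount that has entered $e_{j+1}$. Hence nothing is stored, and all flow arrives before $(r_q+1)\Delta\le M\Delta$. □

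The flow in (ii) is uniquely determined by the list of packets, layers, and slots. We call this list its *packet description*.

The passage times $\theta_j(z)$ are easy to evaluate from it. All functions $\theta_j$, and all polygons in the proof of Lemma 2, are $(\Delta/\mu)$-Lipschitz. If a polygon with $\nu$ pieces is computed from exit times with error at most $\eta$, it satisfies the equation in (4) up to $\eta+2\Delta/\nu$. By the uniqueness argument, its distance from the solution decreases wherever it exceeds this bound, so it never does. Thus $n\nu$ inversions of transit time functions give all passage times of a packet up to $2n\Delta/\nu$.

## 4. A Tight Factor of 2 for Elastic Arcs

**4.1. Repeating a Packet System.** The following lemma is our analogue of temporally repeated flows.

**LEMMA 4.** *Consider a packet system in which the total occupation time of each arc is at most $A$, and $\sum_j\tau_{e_j}(a_j)\le B$ for each packet. Then $T^*\le A+B$. If all arcs are elastic, then $T^0\le A+B$.*

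PROOF. Let $\eta>0$, and assume first that all arcs are elastic. For each packet and each $j$ choose $a_j'\in[a_j/(1+\eta),a_j]$ and $b_j>a_j'$ such that $\tau_{e_j}$ is continuous on $[a_j',b_j]$ and $\tau_{e_j}(a_j')<\tau_{e_j}(b_j)$. On a soft arc we can take $a_j'=a_j$. On any other arc we take a subinterval of $[a_j/(1+\eta),a_j]$ without discontinuities.

Choose $0<\Delta\le\eta$ such that $3\Delta\le\tau_{e_j}(b_j)-\tau_{e_j}(a_j')$ in all these finitely many cases. Put
$$\ell_j:=\lceil\tau_{e_j}(a'_j)/\Delta\rceil+1\qquad\text{and}\qquad W:=\lceil(1+\eta)A/\Delta\rceil.$$
Split each packet into $W$ copies of mass $\mu/W$ with rates $a_j'$. Copy $w\in\{0,\dots,W-1\}$ gets the layers $r_j:=w+\ell_1+\dots+\ell_j$. Then (5) and (6) hold.

At most one copy of each packet enters a given arc in a given layer, so the loads are at most $(1+\eta)A/W\le\Delta$. Lemma 3(ii) gives a storage-free flow with time horizon at most $(1+\eta)A+B+(2n+1)\eta$. Now let $\eta\to0$.

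For arbitrary arcs, take $a_j'=a_j$ and $\Delta=\eta$, and use Lemma 3(i). □

**THEOREM 1.** *If all arcs are elastic, then $T^0\le2T^*$. The factor 2 is best possible, even for capacitated arcs with strictly increasing affine transit times.*

PROOF. Let $T>T^*$. The packet system of Lemma 1 satisfies the assumptions of Lemma 4 with $A=T$ and, by (3), with $B=T+nT/M$. Letting $M\to\infty$ and $T\to T^*$ proves the bound.

Groß and Skutella [9, Lemmas 1 and 2] give, for every large $k$, an instance with unit capacities and unit transit times that has a flow with time horizon $k+1$ but no storage-free flow with time horizon $2k-2$. Replace all transit times by $1+\eta x$. Stretching time by $1+\eta$ and dividing rates by $1+\eta$ shows $T^*\le(1+\eta)(k+1)$, since flow that arrives early can wait.

Suppose that storage-free flows with time horizon $2k-2$ exist for a sequence $\eta\to0$. Their cumulative inflows $F_{e,i}$ and the sums $\sum_iF_{e,i}$ are non-decreasing and 1-Lipschitz. They converge uniformly along a subsequence. The cumulative outflow of commodity $i$ from $e$ at time $\xi$ lies between $F_{e,i}(\xi-1-\eta)$ and $F_{e,i}(\xi-1)$. The limit is therefore a storage-free flow with time horizon $2k-2$ in the original instance, a contradiction. Hence $T^0\ge2k-2$ for small $\eta$. □

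**4.2. Mixing Elastic and Constant Arcs.** The bound 2 holds if all arcs are elastic, and also if all transit times are constant. It fails when both kinds occur.

**THEOREM 2.** *The speed-up is unbounded on acyclic networks in which every arc is either capacitated with transit time 0, or soft with transit time $\tau(x)=x$.*

PROOF. Let $h\in\mathbb N$, $R:=5h^2$, and $\gamma_i:=R^{-i}$. For each point $g$ of the grid $\Gamma:=\prod_{i=1}^h\{1,\dots,R^i\}$, create an arc $e_g$ with new endnodes and transit time $\tau(x)=x$.

Each grid line in direction $i$ defines a commodity of *class* $i$, with demand $\gamma_i$ and its own source and sink. We join the source, the arcs $e_g$ of the line in increasing order, and the sink by *links* of capacity $\gamma_i$ and transit time 0. There are no costs. Coordinates never decrease along a path, so each commodity has exactly one path.

Take one packet per commodity, with rate $\gamma_i$ on its links and rate $\sqrt h\,\gamma_i$ on its $R^i$ grid arcs. Lemma 4 with $A=B=\sqrt h$ gives $T^*\le2\sqrt h$.

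Now assume that there is a storage-free flow with time horizon $T=h/2$. Let $\gamma_i\varphi_i(g,\theta)$ be the rate of class $i$ into $e_g$. We integrate over $\Omega:=\Gamma\times[0,T)$, with counting measure on $\Gamma$. The demands give $\int\varphi_i=|\Gamma|$. As nothing is stored behind the preceding link, $\varphi_i\le1$ almost everywhere.

The mean transit times of a commodity on its arcs add up to its mean arrival time minus its mean departure time, which is at most $T$. Summing over the $\gamma_i|\Gamma|$ commodities of class $i$ gives
$$\int_\Omega\varphi_i(g,\theta)\,f_{e_g}(\theta)\le\gamma_i|\Gamma|\,T.\tag{7}$$

Call class $i$ *active* where $\varphi_i>1/(2h)$. The points where it is not active contribute at most $|\Gamma|/4$ to $\int\varphi_i$. Where some class $j<i$ is active, we have $f_{e_g}\ge R\gamma_i/(2h)$. By (7), these points contribute at most $2hT|\Gamma|/R=|\Gamma|/5$.

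Hence the set where $i$ is the smallest active class has measure greater than $|\Gamma|/2$. These $h$ sets are disjoint, but $\Omega$ has measure $h|\Gamma|/2$. This contradiction shows $T^0\ge h/2$, so $T^0/T^*\ge\sqrt h/4$. □

## 5. An FPTAS without Storage for Soft Arcs

In this section all arcs are soft. Condition (6) can then always be met, however large $r_j-r_{j-1}$ is. A packet that was meant to wait at a node instead enters the preceding arc at a higher rate and spends the time there.

For the running time we make the following *encoding assumption*. Given rational $L$ and $\varepsilon>0$, a rational number in $[U_e(L)/(1+\varepsilon),U_e(L)]$ can be computed in polynomial time, and $|\log T^*|$ is polynomially bounded in the input size.

This holds for rational data if each $\tau_e$ is piecewise linear, a polynomial of fixed degree with non-negative coefficients, or of the form $\alpha+\beta/(u-x)$. In these cases $U_e$ can be approximated by bisection. An upper bound on $T^*$ comes from sending the commodities one after another along cheapest paths. A lower bound comes from $d_1\le T\sum_eU_e(T)$, which holds for every feasible $T$.

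**5.1. The Algorithm and Its Running Time.** Let $1/\varepsilon\ge4$ be an integer. For $T>0$ put
$$M_0:=n/\varepsilon^2,\quad W:=n/\varepsilon,\quad M:=M_0+W+2n,\quad\Delta:=(1+\varepsilon)(1+2\varepsilon)T/M_0 .$$
Then
$$M\Delta=(1+\varepsilon+2\varepsilon^2)(1+\varepsilon)(1+2\varepsilon)T\le(1+7\varepsilon)T.$$
Choose rates with
$$U_e((\ell-1)\Delta)/(1+\varepsilon)\le a_{e,\ell}\le U_e((\ell-1)\Delta).\tag{8}$$
We say that $T$ is *accepted* if $\mathrm{LP}(\Delta,M,a)$ is feasible, and *rejected* otherwise.

> **FPTAS**
>
> (1) Find a rejected value $T'$ and an accepted value $T\le(1+\varepsilon)T'$.
>
> (2) Solve the linear program for $T$, and derive packets and a timetable by Observation 1.
>
> (3) Assign slots as in Lemma 3, and output the packet description.

By (8) and Observation 1, the timetable satisfies (5). Lemma 3(ii) gives the following.

**OBSERVATION 2.** *If $T$ is accepted, steps 2 and 3 yield a storage-free flow on simple paths with time horizon at most $(1+7\varepsilon)T$.*

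In particular, all values below $T^*/(1+7\varepsilon)$ are rejected. Lemma 5 below shows that all values above $T^*$ are accepted. Starting at 1 and doubling or halving, we find a rejected value whose double is accepted after $O(1+|\log T^*|)$ tests. Another $O(\log(1/\varepsilon))$ bisection steps complete step 1. Each linear program has $O(k(n+|E|)n^2/\varepsilon^4)$ variables, and this also bounds the number of packets.

**5.2. Analysis of the Algorithm.** To pass from (3) to (5), we need two extra layers per arc. We obtain them by a discrete form of the averaging argument in [6] and [11].

**LEMMA 5.** *Every $T>T^*$ is accepted.*

PROOF. Apply Lemma 1 with $M_0$ layers of length $\Delta_0:=T/M_0$. Split each packet into $W$ copies of mass $\mu/W$. Give copy $w\in\{0,\dots,W-1\}$ the layers $r_j+2j+w$, all of which are less than $M$.

At most one copy of a packet enters the arc $e=e_j$ in layer $r$, and this happens only if $0\le r-r_{j-1}<W+2n$. The new load of $(e,r)$ is thus at most $1/W$ times the sum of $W+2n$ old loads. This is at most $(1+2\varepsilon)\Delta_0$.

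A copy advances by $\ell:=r_j-r_{j-1}+2$ layers on $e_j$. By (3) we have $\tau_{e_j}(a_j)\le(\ell-1)\Delta_0\le(\ell-1)\Delta$. Hence $a_j\le(1+\varepsilon)a_{e_j,\ell}$ by (8).

Send each copy through the fan graph according to its layers, and then along the holdover arcs of its sink. This meets the demands and the budget. The left-hand side of (2) is at most $(1+\varepsilon)(1+2\varepsilon)\Delta_0=\Delta$. □

Lemma 5 and Observation 2 give $T^0\le(1+7\varepsilon)T^*$ for arbitrarily small $\varepsilon$. This conclusion does not use the encoding assumption. In the algorithm we have $T'\le T^*$, so its time horizon is at most $(1+7\varepsilon)(1+\varepsilon)T^*$. We have proved our main positive result.

**THEOREM 3.** *If all arcs are soft, then $T^0=T^*$ for the quickest multicommodity flow problem with bounded cost. Under the encoding assumption, there is an FPTAS that outputs the packet description of a storage-free flow on simple paths.*

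The equality $T^0=T^*$ also holds if we admit capacitated arcs with continuous $\tau_e$ and $\tau_e(u_e)>T^*$. Extend their transit time functions to soft ones. A flow with time horizon close enough to $T^*$ cannot use the added rates.

## 6. Complexity for Step Functions

In this section all arcs are capacitated, there are no costs, and numbers are encoded in binary. A network is *two-valued* if every transit time function takes at most two values and these are integers.

**THEOREM 4.** *For every $k\ge2$ there is an acyclic two-valued network with $k$ commodities, $n=O(k^5)$ nodes, and speed-up at least $k/12$. For every $\varepsilon>0$, it is NP-hard to approximate $T^0$ in acyclic two-valued networks within $k^{1-\varepsilon}$, or within $n^{1/5-\varepsilon}$.*

**THEOREM 5.** *Unless P = NP, there is no PTAS for $T^0$ in acyclic two-valued networks with a single commodity.*

In a two-valued network, commodity $i$ leaves arc $e$ at time $\theta$ at rate $\sum_\ell f_{e,i}(\theta-\ell)$, where the sum is over the integers $\ell$ with $\tau_e(f_e(\theta-\ell))=\ell$. In a storage-free flow, incoming and outgoing rates agree almost everywhere at intermediate nodes. In an acyclic network, commodity $i$ also vanishes almost everywhere on arcs not reachable from $s_i$. We set the flow to zero on the exceptional null set and all its integer translates. Both statements then hold at all times.

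**6.1. Many Commodities.** Let $H$ be an undirected graph on $\{1,\dots,k\}$ with chromatic number $\chi$ and fractional chromatic number $\chi_f$. Put
$$N:=4k^3,\qquad R:=8k^2N,\qquad\gamma_i:=R^{k-i},\qquad d_i:=kN\gamma_i .$$
The network consists of three kinds of parts.

- **Crossings.** For each edge $\{j,i\}$ of $H$ with $j<i$ and each $p\in\{1,\dots,N\}$, there is an arc $e_{i,j,p}$ with new endnodes and capacity $\gamma_j$. At rates up to $N\gamma_i$ it is *fast*, with transit time 0. At higher rates it is *slow*, with transit time 1.

- **Rows.** Row $i$ is a path from $s_i$ through $N$ consecutive *sections*. Section $p$ contains the crossings $e_{i,j,p}$ for all neighbors $j<i$, followed by a node $w_{i,p}$. Consecutive items are joined by *row links* of capacity $N\gamma_i$ and transit time 0.

- **Columns.** Column $(j,p)$ is a path from $w_{j,p}$ to $t_j$ through the crossings $e_{i,j,p}$ for all neighbors $i>j$, in increasing order. Its *column links* have capacity $\gamma_j$. A link from $w_{j,p}$ to $e_{i,j,p}$ has transit time $i-j$. A link from $e_{i,j,p}$ to $e_{i',j,p}$ has transit time $i'-i-1$. The link into $t_j$ has transit time 0.

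The network is acyclic and has $O(k^5)$ nodes. Flow that starts down column $(j,p)$ at time $\theta$ and meets only slow crossings enters $e_{i,j,p}$ at time $\theta+i-j$. We also note that
$$N\gamma_i\le\gamma_j/(8k^2)\qquad\text{for } j<i.\tag{9}$$

**LEMMA 6.** *We have $T^*\le3k$ and $T^0\le(\chi+1)k$.*

PROOF. For each pair $(i,p)$ take a packet of mass $k\gamma_i$. It follows row $i$ to $w_{i,p}$ at rate $N\gamma_i$, and then column $(i,p)$ at rate $\gamma_i$. Each link is occupied for time at most $k$, and each crossing for time at most $2k$. The transit times of a packet add up to at most $k$. Lemma 4 gives $T^*\le3k$.

Let $\kappa$ be a proper coloring with colors $0,\dots,\chi-1$. Send commodity $i$ into its row at rate $N\gamma_i$ during $\kappa(i)k+i-1+[0,k)$, and divert rate $\gamma_i$ into each of its columns. Commodity $j$ then enters $e_{i,j,p}$ during $\kappa(j)k+i-1+[0,k)$. This is disjoint from the interval in which $i$ uses this crossing. So crossings are fast for row flow and slow for column flow, and all flow arrives before time $(\chi+1)k$. □

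For the lower bound, fix a storage-free flow with time horizon $T\le k^2$. Let $g_j(p,\theta)\le\gamma_j$ be the rate of commodity $j$ into the first link of column $(j,p)$. Call $j$ *active* at $(p,\theta)$ if $g_j(p,\theta)>\gamma_j/(8k)$.

**CLAIM 1.** *If $j$ is active at $(p,\theta)$, then each crossing $e_{i,j,p}$ is slow at time $\theta+i-j$.*

PROOF. We use induction along the column. Flow can leave the column only through the row link at the head of a crossing. If all earlier crossings were slow at the stated times, then by (9) the rate into $e_{i,j,p}$ at time $\theta+i-j$ exceeds
$$\frac{\gamma_j}{8k}-(k-2)\frac{\gamma_j}{8k^2}>N\gamma_i .\qquad\square$$

A crossing in row $i$ *holds* commodity $i$ at time $\theta$ if it is slow at that time and commodity $i$ enters it at a positive rate. Call $(p,\theta)$ *exceptional* for $i$ if a crossing in section $p$ of row $i$ holds $i$ at time $\theta-1$.

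Without storage, particles that travel together cannot separate while they stay in the row. The next claim deduces that exceptional pairs are rare.

**CLAIM 2.** *For each $\theta<T$, at most $T$ pairs $(p,\theta)$ are exceptional for $i$. If $i$ is active at a pair $(p,\theta)$ that is not exceptional for $i$, then all crossings in section $p$ of row $i$ are fast at time $\theta$.*

PROOF. Rows with smaller index cannot be reached from $s_i$, so commodity $i$ enters row $i$ only at $s_i$. The *origins* at time $\theta$ are $s_i$ and the heads of the crossings of row $i$ that hold $i$ at time $\theta-1$.

Suppose that commodity $i$ leaves a node $v$ of its row at a positive rate at time $\theta$. Tracing it backwards along the row, we find an origin such that all crossings between this origin and $v$ are fast at time $\theta$.

Take $v=w_{i,p}$. If $(p,\theta)$ is not exceptional, the origin lies before section $p$. This proves the second statement.

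Next let $v$ be the tail of a crossing that holds $i$ at time $\theta$. This crossing is the first slow one after some origin. The number $m(\theta)$ of crossings in row $i$ that hold $i$ therefore satisfies $m(\theta)\le m(\theta-1)+1$. Since $m$ vanishes at negative times, $m(\theta-1)\le\theta<T$ for $\theta\ge0$. □

**LEMMA 7.** *We have $T^0\ge k\chi_f/4$.*

PROOF. As $\chi_f\le k$, it suffices to consider a flow with $T\le k^2$ as above. The capacity of the first row link gives $T\ge k$.

Commodity $i$ reaches $t_i$ only through its $N$ columns. By (9), at most $T\gamma_i/(8k)$ units join any one column through the row links at its crossings. Hence
$$\sum_p\int g_i(p,\theta)\,d\theta\ \ge\ kN\gamma_i-\frac{NT\gamma_i}{8k}\ \ge\ \frac78\,kN\gamma_i .$$
The pairs at which $i$ is not active contribute at most $kN\gamma_i/8$ to this sum. By Claim 2, the exceptional pairs contribute at most $T^2\gamma_i\le kN\gamma_i/4$. Therefore the set
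$$A_i:=\{(p,\sigma)\ :\ i\text{ is active at }(p,\sigma+i)\text{, and this pair is not exceptional for }i\}$$
has measure at least $kN/2$. It is a subset of $\Omega:=\{1,\dots,N\}\times[-k,T)$.

Let $j<i$ be adjacent, and suppose that $(p,\sigma)\in A_j\cap A_i$. At time $\sigma+i$ the crossing $e_{i,j,p}$ is slow by Claim 1 and fast by Claim 2, which is impossible. So for every $\omega\in\Omega$, the set $S(\omega):=\{i:\omega\in A_i\}$ is independent in $H$.

Give each independent set $S$ a weight equal to the measure of $\{\omega:S(\omega)=S\}$ divided by $kN/2$. This is a fractional coloring of total weight $2(T+k)/k\le4T/k$. □

PROOF OF THEOREM 4. If $H$ is complete, Lemmas 6 and 7 give $T^0/T^*\ge k/12$. For general $H$, we have $\chi\le(1+\ln k)\chi_f$ by Lovász [13]. Hence
$$\frac{\chi}{4(1+\ln k)}\le\frac{T^0}{k}\le2\chi .$$
Zuckerman [14] proves that, for every $\varepsilon>0$, approximating the chromatic number of a $k$-vertex graph within $k^{1-\varepsilon}$ is NP-hard. Our network has $O(k^5)$ nodes and its numbers have $O(k\log k)$ bits. Both hardness statements follow. □

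With storage, raising transit times can never help [11, Observation 1]. Without storage it can help by an unbounded factor. Let $H$ be complete, and add $\eta x$ to every transit time function. All arcs become elastic. For small $\eta$, Lemma 4 applied to the packets of Lemma 6 shows that $T^0$ drops from at least $k^2/4$ to at most $3k+1$.

**6.2. A Single Commodity.** Let $\alpha(H)$ denote the independence number of $H$. We use the APX-hardness of independent set in cubic graphs [1] in the following form. For some $\delta\in(0,1)$ it is NP-hard, given a cubic graph $H$ and an integer $Q$, to distinguish $\alpha(H)\ge Q$ from $\alpha(H)\le(1-\delta)Q$.

PROOF OF THEOREM 5. Let $H$ have $h$ vertices. The network has a source $s$, a sink $t$, and one node for each vertex and each edge of $H$. Its arcs are as follows.

- For each vertex $v$, the arc $(s,v)$ has capacity 9. It is fast, with transit time 0, at rates up to 6. Otherwise it is slow, with transit time 1.
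- For each edge $y$ at $v$, the arc $(v,y)$ has capacity 5 and transit time 0.
- For each edge $y$, the arc $(y,t)$ has capacity 7 and transit time 0.

The demand is $12h+3Q$.

Suppose that $S$ is an independent set of size $Q$. During $[0,1)$, feed $(s,v)$ at rate 9 if $v\in S$ and at rate 6 otherwise. During $[1,2)$, feed all these arcs at rate 6. Each vertex node splits its inflow equally among its three arcs. An edge node then receives rate at most $5+2=7$. Hence $T^0\le2$.

Now suppose that $\alpha(H)\le(1-\delta)Q$, and consider a storage-free flow with time horizon $2+\eta$, where $0\le\eta\le1$. For $\phi\in[0,1)$, let $Y(\phi)$ be the sum of the rates leaving $s$ at times $\phi$, $\phi+1$, and $\phi+2$. The capacities give $Y(\phi)\le27h$.

Let $\phi\ge\eta$. Then nothing is sent at time $\phi+2$, and no arc is slow at time $\phi+1$. Let $S$ be the set of vertices $v$ for which $(s,v)$ is slow at time $\phi$, and let $e(S)$ be the number of edges inside $S$.

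A vertex outside $S$ contributes at most 12 to $Y(\phi)$. A vertex in $S$ passes on all its flow at time $\phi+1$, through three arcs of capacity 5. The two arcs into an edge inside $S$ carry at most 7 together, instead of 10. Therefore
$$Y(\phi)\le12(h-|S|)+15|S|-3e(S)\le12h+3\alpha(H).$$
The last step holds because deleting one end of each edge inside $S$ leaves an independent set.

Integrating over $\phi$ gives $12h+3Q\le12h+3(1-\delta)Q+27h\eta$. Since $Q\ge\alpha(H)\ge h/4$, we obtain $\eta\ge\delta/36$. It is thus NP-hard to distinguish $T^0\le2$ from $T^0\ge2+\delta/36$. □

We do not know whether the speed-up for a single commodity and step functions is bounded by a constant.
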